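\documentclass{amsart}
\usepackage{amsmath,amssymb}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}

\newcommand{\T}{\mathbb{T}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cC}{\mathcal{C}}

\title[Removable End-Point Dependence]{Removable End-Point Dependence\\
in the Calculus of Variations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We determine the $\Gamma$-limits of coercive variational problems on time scales whose Lagrangian depends on the free end-point. All of them are limits of problems without this dependence if and only if the time scale contains no interval. With uniformly bounded potentials the same holds if and only if the time scale is lacunary, and we find the best constant.
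\end{abstract}

\maketitle

\section{Introduction}

The theory of time scales of Aulbach and Hilger \cite{AH,BP} treats differential, difference and $q$-difference equations by a single calculus. Variational problems in this setting were studied in \cite{B,HZ}. In \cite{MT}, Malinowska and Torres allowed the Lagrangian to depend also on the free end-point $z=x(T)$. They showed that the Euler--Lagrange equation keeps its form, while the natural boundary condition acquires an integral term. On a real interval it reads
\begin{equation}\label{nbc}
f_v(T,x(T),x'(T),x(T))+\int_a^T f_z(t,x(t),x'(t),x(T))\,dt=0 .
\end{equation}
Later work gave numerical methods motivated by royalty payments \cite{CTZ}, and optimality conditions for fractional and nabla derivatives \cite{MTf,MTn}.

Here we ask how much larger this class of problems really is. Call a Lagrangian \emph{classical} if it does not depend on $z$. \emph{Which problems are limits of end-point problems, and when is an end-point problem a limit of classical ones?} We keep the admissible curves fixed, so the introduction of $z$ as a second state variable is excluded. Limits are taken in the sense of $\Gamma$-convergence, which for uniformly coercive functionals gives convergence of the infima, also after any continuous perturbation \cite{DM}.

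Such closure questions have been studied for other classes. Under standard growth and structure conditions, limits of classical integrals are again integrals \cite{BDM}. Without upper bounds, three-dimensional diffusion energies have nonlocal limits, which were determined by Camar-Eddine and Seppecher \cite{CS}. Double integrals can lose their form in the limit \cite{BrDM,KZ}. The closest observation known to us is due to Braides and Dal Maso \cite{BrDM}: when points have zero capacity, a point value $u(x_0)$ in the integrand turns, under relaxation, into a free scalar parameter. In our setting $x(T)$ is continuous along the convergent sequences. Nevertheless, its small variations can encode the whole trajectory. To our knowledge neither of the two questions above has been considered before, even on a real interval.

Section~\ref{sec:prm} fixes the notation and recalls what we need about $\Gamma$-convergence. The results are in Section~\ref{sec:mr}. Theorem~\ref{thm:closure} describes all limits of end-point problems with prescribed bounds by a family of linear inequalities. Among these limits are problems with delays and with double integrals (Example~\ref{ex:delay}). Theorem~\ref{thm:classical} describes the limits of classical problems with bounded potentials. In Theorem~\ref{thm:sharp} we show that removing the end-point multiplies the range of the potential, in the worst case, by exactly $\sup(\sigma(t)-a)/\mu(t)$. This factor is infinite on a real interval, equals the number of steps on $\mathbb Z$, and stays below $q/(q-1)$ on $q^{\mathbb N_0}$. Without upper bounds, the end-point can always be removed if and only if the time scale contains no interval (Theorem~\ref{thm:unbounded}). For an individual problem the obstruction is the integral of $f_z$ that appears in \eqref{nbc} (Corollaries~\ref{cor:fz} and~\ref{cor:R}).

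\section{Preliminaries}\label{sec:prm}

Throughout, $\T$ is a compact subset of $\R$ with $a=\min\T<T=\max\T$. Intervals are real intervals, and interior points of $\T$ are taken in the topology of $\R$. As in \cite{BP}, we put
\[
\sigma(t)=\inf\{s\in\T:s>t\},\quad \rho(t)=\sup\{s\in\T:s<t\},\quad \mu(t)=\sigma(t)-t,
\]
with $\sigma(T)=T$ and $\rho(a)=a$, and we write $x^\sigma=x\circ\sigma$. A point $t$ is \emph{right-scattered} if $\mu(t)>0$, in which case $[t,\sigma(t)]$ is called a \emph{gap}. Otherwise it is \emph{right-dense}.

Let $m$ be the sum of Lebesgue measure on $\T$ and of a mass $\mu(t)$ at each right-scattered $t$. For $c<d$ in $\T$ one has $m([c,d))=d-c$, and the delta integral is $\int_c^d g\,\Delta t=\int_{[c,d)}g\,dm$ (see \cite{CV}). ``Almost everywhere'' refers to $m$ unless stated otherwise.

Fix $\alpha\in\R$ and $1<p<\infty$. Let $X$ be the set of all $x\in W^{1,p}(a,T)$ that satisfy $x(a)=\alpha$ and are affine on each gap. Such a curve is determined by its values on $\T$. Its delta derivative $x^\Delta(t)$ is the slope on $[t,\sigma(t)]$ if $t$ is right-scattered, and is $x'(t)$ at almost every other point. Thus $x^\sigma=x+\mu x^\Delta$.

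We give $X$ the uniform metric. Convergence, continuity and lower semicontinuity refer to this metric, and the word \emph{strong} refers to the norm of $W^{1,p}$. Since step functions are dense in $L^p(m)$, the \emph{polygons}, that is, the piecewise affine curves with finitely many vertices, all in $\T$, are strongly dense in $X$.

A \emph{gauge} is a smooth convex function $\ell:\R\to\R$ such that
\[
C^{-1}|v|^p-C\le\ell(v)\le C(1+|v|^p)
\]
for some $C$. The functional $\cL_\ell[x]=\int_a^T\ell(x^\Delta)\Delta t$ has compact sublevel sets. If $x_n\to x$ and $\cL_\ell[x_n]$ is bounded, then $x_n^\Delta\to x^\Delta$ weakly in $L^p(m)$. Convexity gives $|\ell'(v)|\le C'(1+|v|^{p-1})$, and hence
\begin{equation}\label{lip}
\int_a^T|\ell(x^\Delta+g)-\ell(x^\Delta)|\,\Delta t\le C_R\|g\|_\infty
\quad\text{if }\|x^\Delta\|_p\le R,\ \|g\|_\infty\le1 .
\end{equation}

\begin{definition}
Functionals $F_n:X\to(-\infty,\infty]$ \emph{$\Gamma$-converge} to $F$ if $\liminf F_n[x_n]\ge F[x]$ whenever $x_n\to x$ (the \emph{lower inequality}), and every $x$ has a \emph{recovery sequence} $x_n\to x$ with $F_n[x_n]\to F[x]$.
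\end{definition}

The next lemma uses only that $X$ is a separable metric space and that $\cL_\ell$ has compact sublevel sets.

\begin{lemma}[{\cite[Chapters 5, 6, 8 and 10]{DM}}]\label{lem:gamma}\
\begin{itemize}
\item[(i)] The function $x\mapsto\inf\{\limsup F_n[x_n]:x_n\to x\}$ is lower semicontinuous, and the infimum is attained. A $\Gamma$-limit is unchanged if each $F_n$ is replaced by its lower semicontinuous envelope.
\item[(ii)] Every sequence has a $\Gamma$-convergent subsequence.
\item[(iii)] An increasing sequence of lower semicontinuous functionals $\Gamma$-converges to its supremum.
\item[(iv)] On the lower semicontinuous functionals $F\ge\cL_\ell$, $\Gamma$-convergence is induced by a metric.
\end{itemize}
\end{lemma}

Let $F\not\equiv\infty$. We call a sequence $(y_k)$ \emph{$F$-dense} if the points $(y_k,F[y_k])$ form a dense subset of $\{(x,F[x]):F[x]<\infty\}$. Such sequences exist by separability. By (i), to prove $\Gamma$-convergence to $F$ it suffices to check the lower inequality and to find recovery sequences for the $y_k$.

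\section{Main Results}\label{sec:mr}

We consider the problems
\begin{equation}\label{vp}
\text{minimize}\quad \cL_f[x]=\int_a^T f(t,x^\sigma(t),x^\Delta(t),x(T))\,\Delta t,\qquad x\in X .
\end{equation}
The Lagrangian $f(t,x,v,z)$ is called \emph{smooth} if it is the restriction of a $C^\infty$ function on $\R^4$. If $f=\ell(v)+V$, we call $V$ the \emph{potential}; it may depend on all four variables.

\begin{definition}
Let $\ell$ be a gauge, and let $h\ge\ell$ be a gauge or $h=\infty$. We denote by $\cE(\ell,h)$ the set of $\Gamma$-limits of sequences $\cL_{f_n}$ with $f_n$ smooth and
\begin{equation}\label{bounds}
\ell(v)\le f_n(t,x,v,z)\le h(v).
\end{equation}
We denote by $\cC(\ell,h)$ the set of limits obtained when the $f_n$ are also classical.
\end{definition}

Every $F$ in these classes is lower semicontinuous and satisfies $\cL_\ell\le F\le\cL_h$. By Lemma~\ref{lem:gamma}, both classes are closed under $\Gamma$-convergence.

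\begin{remark}
If $f$ is smooth and lies between two gauges, then $\cL_f$ is strongly continuous. The $C^1_{rd}$ curves used in \cite{MT} are strongly dense in $X$, so restricting such functionals to them does not change the $\Gamma$-limits.
\end{remark}

For two curves we define the \emph{contact set} and the \emph{time spent apart} by
\begin{gather*}
E(x,y)=\{t\in\T\setminus\{T\}:x(t)=y(t),\ x^\sigma(t)=y^\sigma(t)\},\\
D(x,y)=T-a-m(E(x,y)).
\end{gather*}
Note that $x^\Delta=y^\Delta$ almost everywhere on $E(x,y)$. To \emph{tilt} $y$ by $\varepsilon$ means to replace it by $y(t)+\varepsilon(t-a)$.

All our constructions make motion cheap along finitely many curves. Thin structures of this kind are a familiar tool in closure problems \cite{BBF,CS}.

\begin{lemma}\label{lem:tracks}
Let $\ell\le h$ be gauges, let $y_1,\dots,y_N\in X$, and let $\theta_1,\dots,\theta_N:\T\to[0,1]$ be Borel functions. Put
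\[
G[x]=\int_a^T\bigl\{\ell(x^\Delta)+w_x\,(h-\ell)(x^\Delta)\bigr\}\Delta t,
\qquad w_x=\prod_{k=1}^N\bigl(1-\theta_k\mathbf 1_{E_k(x)}\bigr).
\]
\begin{itemize}
\item[(i)] If $E_k(x)=E(x,y_k)$, then $G\in\cC(\ell,h)$.
\item[(ii)] If $E_k(x)=E(x,y_k)$ when $x(T)=y_k(T)$, and $E_k(x)=\emptyset$ otherwise, then $G\in\cE(\ell,h)$.
\end{itemize}
\end{lemma}

\begin{proof}
Adding a constant, assume $\ell\ge0$. For a Borel function $w:\T\to[0,1]$ put $J[w,x]=\int_a^T\{(1-w)\ell(x^\Delta)+wh(x^\Delta)\}\Delta t$. We claim that
\begin{equation}\label{lsc}
x_n\to x,\quad \liminf w_n\ge w\ \text{a.e.}
\quad\Longrightarrow\quad \liminf J[w_n,x_n]\ge J[w,x].
\end{equation}
We may suppose that $x_n^\Delta\to x^\Delta$ weakly. Replacing $w_n$ by $\min(w_n,w)$, we may also suppose that $w_n\to w$ almost everywhere. By Egorov's theorem the convergence is uniform outside a set of small measure. There $w_n$ can be replaced by $w$ with an error tending to zero, and the resulting convex integral is weakly lower semicontinuous. Since the integrands are nonnegative, \eqref{lsc} follows.

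Let $f^j=\ell+w^j(h-\ell)$, where $w^j=\prod_k(1-\theta_k(t)e^{-jQ_k})$ and
\[
Q_k=(x-\mu(t)v-y_k(t))^2+(x-y_k^\sigma(t))^2+(z-y_k(T))^2 .
\]
In case (i) the last square is omitted. Along any sequence $x_j\to x$ we have $\liminf w^j\ge w_x$, and along the constant sequence $w^j\to w_x$. By \eqref{lsc} and dominated convergence, $\cL_{f^j}$ $\Gamma$-converges to $G$.

Now fix $j$. Replace $\mu$, $y_k$, $y_k^\sigma$ and $\theta_k$ by smooth functions converging to them almost everywhere, with values in $[0,1]$ in the case of $\theta_k$. This gives smooth Lagrangians $f^j_n$ satisfying \eqref{bounds}. If $x_n\to x$ and $x_n^\Delta$ is bounded in $L^p$, then $(\mu_n-\mu)x_n^\Delta\to0$ in measure. So the new weights along $x_n$ converge in measure to the weight $w^j$ along $x$. Applying \eqref{lsc} to subsequences, and using constant recovery sequences, we see that $\cL_{f^j_n}$ $\Gamma$-converges to $\cL_{f^j}$. The lemma follows because the classes are closed.
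\end{proof}

We call $G$ a \emph{classical track functional} in case (i), and an \emph{end-point track functional} in case (ii). Suppose that $h-\ell$ is a constant $M$ and that the sets $E_k(x)$ overlap only in null sets. Then $G$ is $\cL_\ell$ plus the integral of a potential. This potential equals $M$ off the tracks, and on each track it can be any Borel function of $t$ with values in $[0,M]$.

\subsection{Limits of end-point problems}

The first theorem gives the closure for arbitrary gauges on an arbitrary time scale.

\begin{theorem}\label{thm:closure}
Let $\ell\le h$ be gauges, let $F$ be lower semicontinuous with $\cL_\ell\le F\le\cL_h$, and put $S=\cL_h-F$. The following are equivalent.
\begin{itemize}
\item[(i)] $F\in\cE(\ell,h)$.
\item[(ii)] $F$ is the $\Gamma$-limit of $\cL_{f_n}$ for some Borel Lagrangians satisfying \eqref{bounds}.
\item[(iii)] For each $y\in X$ there is a Borel function $s_y$ with $0\le s_y\le(h-\ell)(y^\Delta)$, $\int_a^Ts_y\,\Delta t=S[y]$, and
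\begin{equation}\label{support}
S[x]\ge\int_{E(x,y)}s_y\,\Delta t\qquad\text{whenever }x(T)=y(T).
\end{equation}
\item[(iv)] For all $y,x_1,\dots,x_N\in X$ with the same end-point, and all $\lambda_i\ge0$,
\begin{equation}\label{cover}
S[y]\le\sum_i\lambda_iS[x_i]
+\int_a^T\Bigl(1-\sum_i\lambda_i\mathbf 1_{E(x_i,y)}\Bigr)^{+}(h-\ell)(y^\Delta)\,\Delta t .
\end{equation}
\end{itemize}
\end{theorem}

\begin{proof}
Clearly (i) implies (ii).

\emph{(ii) implies (iii).} Assume $\ell\ge0$, and let $y_n$ be a recovery sequence for $y$. The functions
\[
P_n(t)=\int_a^tf_n(\tau,y_n^\sigma,y_n^\Delta,y_n(T))\,\Delta\tau
\]
are nondecreasing and uniformly bounded. By Helly's theorem we may assume that $P_n\to P$ pointwise on $\T$. Then $P(a)=0$ and $P(T)=F[y]$.

Take finitely many non-overlapping intervals $[c_i,d_i]$ with $c_i<d_i$ in $\T$, and put $U=\bigcup[c_i,d_i)$. Let $x\in X$ agree with $y$ on $[a,T)\setminus\bigcup(c_i,d_i)$, and let $x(T)=y(T)$. On $[c_i,d_i]$ define $x_n$ as $x$ plus the affine function that agrees with $y_n-y$ at $c_i$ and $d_i$. Elsewhere put $x_n=y_n$. Then $x_n\in X$, $x_n\to x$, $x_n(T)=y_n(T)$, and $x_n^\Delta-x^\Delta\to0$ uniformly on $U$. Using $f_n\le h$ on $U$, and \eqref{lip}, we get
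\begin{equation}\label{compare}
F[x]\le F[y]-\sum_i\bigl(P(d_i)-P(c_i)\bigr)+\int_Uh(x^\Delta)\,\Delta t .
\end{equation}
Weak lower semicontinuity, and \eqref{compare} with $x=y$, give
\[
\int_c^d\ell(y^\Delta)\,\Delta t\le P(d)-P(c)\le\int_c^dh(y^\Delta)\,\Delta t
\qquad(c<d\text{ in }\T).
\]
By the Radon--Nikodym theorem, $P(t)=\int_a^te\,\Delta\tau$ with $\ell(y^\Delta)\le e\le h(y^\Delta)$. Put $s_y=h(y^\Delta)-e$. Its integral is $S[y]$, and \eqref{compare} becomes
\begin{equation}\label{finite}
S[x]\ge\int_{\T\setminus U}s_y\,\Delta t .
\end{equation}

Now let $x$ be any curve with $x(T)=y(T)$, and let $Z=\{t\in\T:x(t)=y(t)\}\cup\{T\}$. Enumerate the components $(c_i,d_i)$ of $[a,T]\setminus Z$ on which $x\not\equiv y$. The set $E(x,y)$ can meet $[c_i,d_i)$ only at $c_i$, and only if $c_i$ is right-dense, so the intersection is null. Let $x^N$ equal $x$ on the first $N$ intervals $[c_i,d_i]$ and $y$ elsewhere. By \eqref{finite},
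\[
F[x^N]\le\cL_h[x^N]-\int_{E(x,y)}s_y\,\Delta t .
\]
Since $x^N\to x$ strongly and $F$ is lower semicontinuous, \eqref{support} follows.

\emph{(iii) implies (i).} Let $(y_k)$ be $F$-dense, and write $s_{y_k}=\theta_k\,(h-\ell)(y_k^\Delta)$ with $0\le\theta_k\le1$. Given $N$, tilt $y_1,\dots,y_N$ by numbers $|\varepsilon_k|\le1/N$ so that the resulting curves $\tilde y_k$ have distinct end-points. Let $G_N$ be the end-point track functional defined by the $\tilde y_k$ and $\theta_k$.

If $x(T)$ is none of these end-points, then $G_N[x]=\cL_h[x]\ge F[x]$. If $x(T)=\tilde y_k(T)$, let $\hat x$ be $x$ tilted by $-\varepsilon_k$. Then $\hat x(T)=y_k(T)$ and $E(x,\tilde y_k)=E(\hat x,y_k)$. By \eqref{lip} and \eqref{support},
\[
G_N[x]=\cL_h[\hat x]-\int_{E(\hat x,y_k)}s_{y_k}\,\Delta t+O(1/N)\ge F[\hat x]+O(1/N),
\]
uniformly on sublevel sets of $\cL_\ell$. Since $\|x-\hat x\|_\infty\le(T-a)/N$, this proves the lower inequality. The same formula shows that $G_N[\tilde y_k]\to F[y_k]$ for fixed $k$. Hence $G_N$ $\Gamma$-converges to $F$, and (i) follows from Lemma~\ref{lem:tracks}.

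\emph{(iii) implies (iv).} Put $g=\sum\lambda_i\mathbf 1_{E(x_i,y)}$, multiply $1\le g+(1-g)^+$ by $s_y$, and integrate.

\emph{(iv) implies (iii).} The set $K=\{s:0\le s\le(h-\ell)(y^\Delta)\}$ is convex and weakly compact in $L^1(m)$. We need $s\in K$ that satisfies \eqref{support} and $\int s\ge S[y]$; the choice $x=y$ then gives equality. If there is none, compactness shows that finitely many curves $x_i$ already make these conditions incompatible. We separate the image of $K$ in $\R^{N+1}$ strictly from the nonpositive orthant. This gives $\lambda_0,\dots,\lambda_N\ge0$ with
\[
\lambda_0\Bigl(S[y]-\int_a^Ts\,\Delta t\Bigr)
+\sum_{i\ge1}\lambda_i\Bigl(\int_{E(x_i,y)}s\,\Delta t-S[x_i]\Bigr)>0
\qquad(s\in K).
\]
Since $S\ge0$, the choice $s=0$ shows that $\lambda_0>0$, and we normalize $\lambda_0=1$. With $g$ as above, the choice $s=(h-\ell)(y^\Delta)\mathbf 1_{\{g<1\}}$ contradicts \eqref{cover}.
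\end{proof}

\begin{remark}\label{rem:classical}
In the proof of \eqref{support}, the condition $x(T)=y(T)$ served only to ensure that $x_n(T)=y_n(T)$. If the $f_n$ are classical, then \eqref{support} therefore holds for all $x\in X$.
\end{remark}

\begin{remark}
The equivalence of (iii) and (iv) is a form of the Bondareva--Shapley duality \cite{Sh}. In the same way it identifies the maxima of additive set functions with the fractionally subadditive ones \cite{Fe}. Condition (iv) shows that $\cE(\ell,h)$ is convex.
\end{remark}

For bounded potentials the criterion becomes a Lipschitz condition.

\begin{corollary}\label{cor:potential}
Let $\Phi:X\to\R$ be such that $F=\cL_\ell+\Phi$ is lower semicontinuous. Then $F\in\cE(\ell-M,\ell+M)$ for some $M$ if and only if $\Phi$ is bounded and, for some $L$,
\begin{equation}\label{hamming}
|\Phi[x]-\Phi[y]|\le L\,D(x,y)\qquad\text{whenever }x(T)=y(T).
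\end{equation}
If $\T=[a,T]$, the approximating Lagrangians can be taken of the form $\ell(v)+V_n(t,x,z)$.
\end{corollary}

\begin{proof}
Here $S=M(T-a)-\Phi$. Since $s_y\le2M$, condition \eqref{support} gives \eqref{hamming} with $L=2M$. Conversely, let $M=L+\sup|\Phi|/(T-a)$. The constant $s_y=M-\Phi[y]/(T-a)$ lies in $[L,2M]$, and
\[
S[x]\ge S[y]-L\,D(x,y)\ge s_y\,m(E(x,y)).
\]
If $\T=[a,T]$, then $\mu=0$ needs no smoothing in Lemma~\ref{lem:tracks}, and the weights there do not depend on $v$.
\end{proof}

\begin{example}\label{ex:delay}
Let $\T=[0,1]$, $\ell(v)=v^2/2$ and $0<r<1$, and let $W$ be bounded and continuous. The functionals
\[
\Phi[x]=\int_r^1W(x(t),x(t-r))\,dt,\qquad \Phi[x]=\int_0^1\!\!\int_0^1W(x(t),x(s))\,ds\,dt
\]
satisfy \eqref{hamming} with $L=4\sup|W|$. In both cases $\cL_\ell+\Phi$ is thus a $\Gamma$-limit of
\[
\int_0^1\Bigl(\tfrac12x'(t)^2+V_n(t,x(t),x(1))\Bigr)dt
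\]
with $V_n$ smooth and uniformly bounded. This is false for $\Phi[x]=\sin x(1/2)$, which violates \eqref{hamming}.
\end{example}

\begin{example}
Let $\T=[0,2]$, $\alpha=0$, $\ell(v)=v^2$ and $h(v)=2v^2$. Put $A=\int_0^1x'^2dt$ and $B=\int_1^2x'^2dt$. Then $A+B+\min(A,B)$ belongs to $\cE(\ell,h)$: take $s_y=y'^2$ on a half where $y$ has the larger energy, and $s_y=0$ on the other half. On the other hand, $A+B+\max(A,B)$ does not. Indeed, let $x_1$ and $x_2$ be nonzero curves supported in $(0,1)$ and $(1,2)$, and let $y=x_1+x_2$. Then \eqref{cover} with $\lambda_1=\lambda_2=1$ would give $S[y]\le0$, whereas $S=\min(A,B)$ is positive at $y$.
\end{example}

\subsection{Removal with bounded potentials}

Let $t\in\T\setminus\{T\}$ and $x,y\in X$. If $t$ is right-dense, assume that $x(t)=y(t)$. The \emph{splice} $x\oplus_ty\in X$ is the curve equal to $x$ on $[a,t]$ and to $y$ on $[\sigma(t),T]$.

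\begin{definition}
The \emph{interaction} of $\Phi:X\to\R$ across $t$ is
\begin{equation}\label{interaction}
I_\Phi(t)=\sup\bigl\{\Phi[x\oplus_ty]+\Phi[y\oplus_tx]-\Phi[x]-\Phi[y]\bigr\},
\end{equation}
where the supremum is over the pairs for which the splices are defined.
\end{definition}

Splicing twice returns the original pair. Hence $I_\Phi(t)$ also bounds the absolute value of the expression in braces.

\begin{example}\label{ex:sin}
Let $f_*=\ell(v)+\frac12(1+\sin x\sin z)$ and $\Phi=\cL_{f_*}-\cL_\ell$. Then $\Phi$ is continuous, and the expression in \eqref{interaction} equals
\[
\tfrac12\bigl(\sin y(T)-\sin x(T)\bigr)\int_a^t(\sin x^\sigma-\sin y^\sigma)\,\Delta\tau .
\]
Take $x=\pi/2$ and $y=-\pi/2$ at $T$, and on as much of $\T\cap(a,t]$ as the conditions at $a$ and $t$ allow. This gives $I_\Phi(t)\ge2(t-a)$ if $t$ is right-scattered, and $I_\Phi(t)\ge2(\rho(t)-a)$ in all cases.
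\end{example}

The next theorem is the classical counterpart of Corollary~\ref{cor:potential}. It says that a limit of classical problems can carry information across a gap, in an amount proportional to the length of the gap.

\begin{theorem}\label{thm:classical}
Let $\Phi:X\to\R$ be such that $F=\cL_\ell+\Phi$ is lower semicontinuous. Consider the conditions
\begin{equation}\label{three}
|\Phi[x]|\le L(T-a),\qquad|\Phi[x]-\Phi[y]|\le L\,D(x,y),\qquad I_\Phi(t)\le L\mu(t)
\end{equation}
for all $x,y\in X$ and $t\in\T\setminus\{T\}$. If $F\in\cC(\ell-M,\ell+M)$, then \eqref{three} holds with $L=4M$. If \eqref{three} holds, then $F\in\cC(\ell-8L,\ell+8L)$.
\end{theorem}

\begin{proof}
Let $\cL_{f_n}$ $\Gamma$-converge to $F$, with $f_n$ classical and $|f_n-\ell|\le M$. The first condition is clear, and the second follows from Remark~\ref{rem:classical}. For the third, take recovery sequences $x_n$ and $y_n$.

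If $t$ is right-scattered, the sums $\cL_{f_n}[x_n\oplus_ty_n]+\cL_{f_n}[y_n\oplus_tx_n]$ and $\cL_{f_n}[x_n]+\cL_{f_n}[y_n]$ differ only in the contribution of the point $t$. There the terms with $\ell$ converge to the corresponding terms for $x$ and $y$, and the potentials contribute at most $4M\mu(t)$. The lower inequality gives $I_\Phi(t)\le4M\mu(t)$.

If $t$ is right-dense, choose $r\in\T$ with $r>t$. Follow $x_n$ up to $t$ and $y_n$ from $r$ on, and for $t\le\tau\le r$ use
\[
y_n(\tau)+\bigl(x_n(t)-y_n(t)\bigr)\frac{r-\tau}{r-t}.
\]
Do the same with $x_n$ and $y_n$ exchanged. These curves converge to the two splices. By \eqref{lip}, the total cost increases by at most $4M(r-t)+o(1)$. Letting $r\downarrow t$ gives $I_\Phi(t)=0$.

Conversely, assume \eqref{three}, and denote the constant curve by $\alpha$. We subtract the constant $\Phi[\alpha]$ from $\Phi$, which amounts to shifting the Lagrangians by at most $L$. It then suffices to deduce from the last two conditions, and $\Phi[\alpha]=0$, that $F\in\cC(\ell-2L,\ell+7L)$.

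\emph{Step 1: discontinuous curves.} Let $\bar m$ be Lebesgue measure on $\T$ plus a mass $(\sigma(t)-\rho(t))/2$ at each $t$, so that
\[
\int\psi\,d\bar m=\int_a^T\tfrac12(\psi+\psi^\sigma)\,\Delta t .
\]
The pseudometric $D$ makes sense for Borel functions on $\T$, and $\bar m(x\ne y)\le D(x,y)\le2\bar m(x\ne y)$. Let $\hat X$ be the $D$-closure of $X$ among these functions. Extend $\Phi$ to $\hat X$ by continuity.

A \emph{cut} is an initial segment $A$ of $\T$. Its width $\gamma(A)$ is the distance from $A$ to $\T\setminus A$, with $\gamma(\emptyset)=\gamma(\T)=0$. Let $x\oplus_Ay$ equal $x$ on $A$ and $y$ elsewhere. We claim that, for $x,y\in\hat X$, this function belongs to $\hat X$ and
\begin{equation}\label{cut}
\bigl|\Phi[x\oplus_Ay]+\Phi[y\oplus_Ax]-\Phi[x]-\Phi[y]\bigr|\le L\gamma(A).
\end{equation}
By density we may take $x,y\in X$. The cases $A=\emptyset$ and $A=\T$ are trivial, and for $\gamma(A)>0$ the claim is the hypothesis. In the remaining case there are $c<t<d$ in $\T$ with $c\in A$, $d\notin A$ and $d-c$ arbitrarily small. Modify $y$ inside $(c,d)$ so that it agrees with $x$ at $t$, and splice at $t$. The resulting four curves are within $D$-distance $d-c$ of those in \eqref{cut}, and $\mu(t)\le d-c$. Letting $d-c\to0$ proves the claim.

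\emph{Step 2: a density along each curve.} For $x\in X$, cuts $A\subset A'$ and $B=A'\setminus A$, put
\[
\kappa_x(B)=\Phi[x\oplus_{A'}\alpha]-\Phi[x\oplus_A\alpha].
\]
This is additive in $B$, and $|\kappa_x(B)|\le2L\bar m(B)$. Hence $\kappa_x(B)=\int_B\psi_x\,d\bar m$ for a Borel function with $|\psi_x|\le2L$. Setting $\varphi_x=\frac12(\psi_x+\psi_x^\sigma)$, we have $\Phi[x]=\int_a^T\varphi_x\,\Delta t$.

Apply \eqref{cut} to $u=x\oplus_{A'}\alpha$ and $y\oplus_A\alpha$. It shows that $\kappa_x(B)$ differs from $\Phi[y\oplus_Au]-\Phi[y\oplus_A\alpha]$ by at most $L\gamma(A)$. Moreover, $y\oplus_Au$ differs from $y\oplus_{A'}\alpha$ only on $B\cap\{x\ne y\}$. Therefore
\begin{equation}\label{local}
\Bigl|\int_B(\psi_x-\psi_y)\,d\bar m\Bigr|\le L\gamma(A)+2L\,\bar m(B\cap\{x\ne y\}).
\end{equation}
Take $A=\T\cap[a,t]$ with $t$ right-dense, and $B=\T\cap(t,t+r]$. Divide by $r$ and let $r\downarrow0$. Lebesgue's differentiation theorem for measures gives
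\begin{equation}\label{dense}
\varphi_x(t)=\varphi_y(t)\quad\text{for almost every right-dense $t$ with }x(t)=y(t).
\end{equation}

\emph{Step 3: tracks.} Let $(y_k)$ be $F$-dense, and fix $N$. For each $n$, tilt $y_1,\dots,y_N$ by at most $1/n$ to obtain curves $y_k^n$ with
\begin{equation}\label{apart}
\bar m\{t>a:y_j^n(t)=y_k^n(t)\}=0\qquad(j\ne k).
\end{equation}
This is possible because only countably many level sets of $(y_j-y_k)/(t-a)$ have positive measure. The sets $E(x,y_k^n)$ then overlap only in null sets. Let $G_n\in\cC(\ell-2L,\ell+7L)$ be the classical track functional that adds to $\ell$ the potential $\varphi_{y_k}$ on $E(x,y_k^n)$, and $7L$ off the tracks. Clearly $G_n[y_k^n]\to F[y_k]$. We show that
\begin{equation}\label{lower}
x_n\to x\quad\Longrightarrow\quad\liminf G_n[x_n]\ge F[x].
\end{equation}

Pass to a subsequence realizing the lower limit. By a diagonal argument we may assume that each right-scattered $t$ either lies in $E(x_n,y_k^n)$ for a fixed $k$ and all large $n$, or lies in none of these sets for all large $n$. In the first case we give the gap $[t,\sigma(t)]$ the \emph{label} $k$. Then $x=y_k$ at both of its ends. Let $V$ be the pointwise lower limit of the potentials along $x_n$. By Fatou's lemma, \eqref{lower} follows once we prove that
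\begin{equation}\label{goal}
\int_a^T(V-\varphi_x)\,\Delta t\ge0 .
\end{equation}

If $t\in E(x_n,y_k^n)$ for infinitely many $n$, then $x(t)=y_k(t)$. So \eqref{dense} gives $V\ge\varphi_x$ at almost every right-dense point. On an unlabelled gap, $V-\varphi_x\ge5L$.

Divide the labelled gaps into \emph{runs}, two gaps being in the same run if they are joined by a finite chain of adjacent labelled gaps. By \eqref{apart}, all gaps of a run have the same label $k$. Their end-points form a set $B=A'\setminus A$ on which $x=y_k$. Let $g_-$ and $g_+$ be the lengths of the gaps that adjoin the run at $\min B$ and $\max B$. We take the length to be zero if the point or the gap does not exist. These adjoining gaps are unlabelled, and $\gamma(A)=g_-$. The integral of $\varphi_{y_k}-\varphi_x$ over the run equals
\[
\int_B(\psi_{y_k}-\psi_x)\,d\bar m
-\frac{g_-}2(\psi_{y_k}-\psi_x)(\min B)-\frac{g_+}2(\psi_{y_k}-\psi_x)(\max B),
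\]
where terms with a zero coefficient are omitted. By \eqref{local} this is at least $-3Lg_--2Lg_+$. An unlabelled gap adjoins at most one run on each side. The total loss on the runs is thus at most $5L$ times the total length of the unlabelled gaps. This proves \eqref{goal}.

Let $G^N$ be the $\Gamma$-limit of a subsequence of $(G_n)$. Then $G^N\in\cC(\ell-2L,\ell+7L)$, and $G^N\ge F$ with equality at $y_1,\dots,y_N$. Hence $G^N$ $\Gamma$-converges to $F$.
\end{proof}

We can now compare the two classes. Let $\Lambda\ge1$ be the least constant such that
\begin{equation}\label{Lambda}
\sigma(t)-a\le\Lambda\,\mu(t)\qquad\text{for all }t\in\T\setminus\{T\},
\end{equation}
and put $\Lambda=\infty$ if there is none. Thus $\Lambda$ is finite exactly when $\T$ is \emph{lacunary}: for some $q>1$ one has $\sigma(t)-a\ge q(t-a)$ at all $t\in\T\setminus\{T\}$.

\begin{theorem}\label{thm:sharp}
Let $\ell$ be a gauge and $0\le M<\infty$. Then
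\[
\cE(\ell,\ell+1)\subset\cC(\ell,\ell+M)\quad\text{if and only if}\quad M\ge\Lambda .
\]
If $M<\Lambda$, the inclusion already fails for a lower semicontinuous functional $\cL_f$ with $f$ smooth and $\ell\le f\le\ell+1$. If $\Lambda=\infty$, the functional $\cL_{f_*}$ of Example~\ref{ex:sin} belongs to none of the classes $\cC(\ell-M,\ell+M)$.
\end{theorem}

\begin{proof}
Suppose that $\cL_{f_*}\in\cC(\ell-M,\ell+M)$. By Theorem~\ref{thm:classical} and Example~\ref{ex:sin}, $\rho(t)-a\le2M\mu(t)$ for all $t<T$. If distinct points $t_n\in\T$ converge to $b$, then $\mu(t_n)\to0$ and $\rho(t_n)\to b$, so $b=a$. Hence every $t\in\T\cap(a,T)$ is right-scattered, and Example~\ref{ex:sin} gives $t-a\le2M\mu(t)$. Thus $\Lambda\le2M+1$. This settles the case $\Lambda=\infty$.

From now on let $\Lambda<\infty$. By \eqref{Lambda}, $\T$ has no accumulation point other than $a$. So $\T$ is finite, or consists of $a$ and a sequence decreasing to $a$.

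Let $F\in\cE(\ell,\ell+1)$. Construct $G_N$ as in the proof of Theorem~\ref{thm:closure}, choosing the tilts so that the $\tilde y_k$ take distinct values at each point of the countable set $\T\setminus\{a\}$. The potential of $G_N$ is $1-s_{y_k}$ on $E(x,\tilde y_k)$ if $x(T)=\tilde y_k(T)$, and is $1$ otherwise. Let $G_N'\in\cC(\ell,\ell+\Lambda)$ be the classical track functional with potential $1-s_{y_k}$ on $E(x,\tilde y_k)$ and $\Lambda$ off the tracks. The two functionals agree at each $\tilde y_k$. We claim that $G_N'\ge G_N$.

A curve cannot follow different tracks on adjacent gaps. So if $x$ follows a track on every gap, it is one of the $\tilde y_k$. Otherwise, let $[t,\sigma(t)]$ be the last gap on which it follows none. If $\sigma(t)<T$, then $x$ follows a single track from $\sigma(t)$ to $T$, and the two potentials agree there. On $[a,\sigma(t))$ the potential of $G_N$ has integral at most $\sigma(t)-a$, while that of $G_N'$ has integral at least $\Lambda\mu(t)$. The claim follows from \eqref{Lambda}. Hence $G_N'$ also $\Gamma$-converges to $F$, and $F\in\cC(\ell,\ell+\Lambda)$.

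Finally, let $M<\Lambda$. If $M<1$, take $f=\ell+1$. Otherwise there is $t\in\T\cap(a,T)$ with $M\mu(t)<\sigma(t)-a$. Choose a smooth $\chi:\R\to[0,1]$ with $\chi(0)=0$ and $\chi(-1)=\chi((t-a)/\mu(t))=1$, and put
\[
f=\ell(v)+\chi\Bigl(v-\frac{z-\alpha}{T-a}\Bigr).
\]
Since $m$ is purely atomic, $\Phi=\cL_f-\cL_\ell$ is continuous. For $x\equiv\alpha$ and $y(\tau)=\alpha+\tau-a$ we find
\[
\Phi[x]=\Phi[y]=0,\qquad\Phi[x\oplus_ty]=\sigma(t)-a .
\]
Suppose that $\cL_f$ is the $\Gamma$-limit of $\cL_{f_n}$, with $f_n$ classical and $\ell\le f_n\le\ell+M$. Take recovery sequences $x_n$ and $y_n$. On each of $[a,t)$ and $[t,T)$, the lower limit of the cost of $x_n$ is at least the integral of $\ell(x^\Delta)$. The total cost tends to $\cL_\ell[x]$. Hence the cost of $x_n$ on $[a,t)$ tends to $\int_a^t\ell(x^\Delta)\Delta\tau$. Likewise, the cost of $y_n$ on $[\sigma(t),T)$ tends to $\int_{\sigma(t)}^T\ell(y^\Delta)\Delta\tau$. The lower inequality along $x_n\oplus_ty_n$ now gives $\Phi[x\oplus_ty]\le M\mu(t)$, a contradiction.
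\end{proof}

Computing $\Lambda$, we obtain the discrete-time and the quantum versions of the result.

\begin{corollary}
Let $\T=\mathbb Z\cap[a,T]$, with $a,T\in\mathbb Z$. Then $\cE(\ell,\ell+1)\subset\cC(\ell,\ell+M)$ if and only if $M\ge T-a$.
\end{corollary}

\begin{corollary}
Let $q>1$ and $\T=\{1,q,\dots,q^n\}$. Then $\cE(\ell,\ell+1)\subset\cC(\ell,\ell+M)$ if and only if
\[
M\ge1+q^{-1}+\dots+q^{1-n}.
\]
In particular, $M=q/(q-1)$ suffices for every $n$. This value is the best constant for $\T=\{0\}\cup\{q^{-k}:k\in\mathbb N_0\}$.
\end{corollary}

\subsection{Removal without upper bounds}

When no upper bound is imposed, the lengths of the gaps no longer matter.

\begin{theorem}\label{thm:unbounded}
Let $\ell$ be a gauge.
\begin{itemize}
\item[(i)] $\cE(\ell,\infty)$ consists of all lower semicontinuous functionals $F\ge\cL_\ell$.
\item[(ii)] Let $F=\cL_\ell+\Phi\ge\cL_\ell$ be finite, lower semicontinuous and strongly continuous. Then $F\in\cC(\ell,\infty)$ if and only if $I_\Phi(t)=0$ at every interior point $t$ of $\T$.
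\item[(iii)] $\cC(\ell,\infty)=\cE(\ell,\infty)$ if and only if $\T$ has no interior point.
\end{itemize}
\end{theorem}

\begin{proof}
We say that finitely many polygons are in \emph{general position} if any two of them agree at only finitely many points of $\T\setminus\{a\}$, all interior to $\T$. Their end-points are then distinct. General position can be reached by arbitrarily small tilts. Indeed, for two polygons, $(y_j-y_k)/(t-a)$ is constant near $a$, and is constant or strictly monotone on each of finitely many further closed intervals. The boundary of $\T$ is nowhere dense. So the constant values of this function, together with its values on that boundary, form a nowhere dense set. It suffices that the difference of the tilts avoid this set.

Let $\tilde y_1,\dots,\tilde y_N$ be in general position. Let $a=t_0<\dots<t_r=T$ consist of $a$, $T$ and the points of $\T$ where two of the polygons agree. Let $Y$ be the finite set of $x\in X$ that agree on each $[t_i,t_{i+1}]$ with one of the polygons, and denote its index by $k_i(x)$. We claim that, for any numbers $c_{i,k}\ge0$, the functional
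\begin{equation}\label{network}
\cL_\ell[x]+\sum_{i=0}^{r-1}c_{i,k_i(x)}\quad(x\in Y),\qquad+\infty\quad(x\notin Y)
\end{equation}
belongs to $\cC(\ell,\infty)$.

Consider the classical track functional with potential $c_{i,k}/(t_{i+1}-t_i)$ on $E(x,\tilde y_k)\cap[t_i,t_{i+1})$, and $M$ off the tracks. As $M\to\infty$ it increases to a limit, which lies in $\cC(\ell,\infty)$ by Lemma~\ref{lem:gamma}(iii) and agrees with \eqref{network} on $Y$. Suppose that the limit is finite at $x$. Let $C_k$ be the union of $\{t\in\T:x(t)=\tilde y_k(t)\}$ and of the gaps on which $x\equiv\tilde y_k$. These sets are closed. They cover Lebesgue-almost all of $[a,T]$, and hence all of it. By general position they are disjoint on each $(t_i,t_{i+1})$. This interval is connected, so it lies in one of them. Thus $x\in Y$, and the claim is proved.

(i) The functional $F\equiv\infty$ is the limit of $\cL_{\ell+n}$. Otherwise let $(y_k)$ be $F$-dense, and put $\Phi=F-\cL_\ell$. Given $N$, choose polygons $\tilde y_1,\dots,\tilde y_N$ in general position with
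\[
\|\tilde y_k-y_k\|_{W^{1,p}}+|\cL_\ell[\tilde y_k]-\cL_\ell[y_k]|\le1/N .
\]
Put $F_N[\tilde y_k]=\cL_\ell[\tilde y_k]+\Phi[y_k]$, and $F_N=\infty$ elsewhere. Since $F$ is lower semicontinuous, $F_N$ $\Gamma$-converges to $F$. The end-point track functional with potential $\Phi[y_k]/(T-a)$ on the $k$th track, and $M$ off the tracks, increases to $F_N$ as $M\to\infty$. Hence $F_N$ and $F$ belong to $\cE(\ell,\infty)$.

(ii) Let $F$ be the limit of classical functionals $\cL_{f_n}$, let $t$ be interior, and let $x(t)=y(t)$. Suppose first that $y(\tau)-x(\tau)=\tau-t$ near $t$. Then recovery sequences $x_n$ and $y_n$ meet at interior points $\tau_n\to t$. Splicing at $\tau_n$ does not change the sum of their costs, so
\begin{equation}\label{exchange}
F[x\oplus_ty]+F[y\oplus_tx]\le F[x]+F[y].
\end{equation}
For a general pair, put $u=y-x$. Replace $u$ by $\tau-t$ on $[t-\delta,t+\delta]$, leave it unchanged outside $(t-2\delta,t+2\delta)$, and interpolate affinely. Since $u(t)=0$, H\"older's inequality shows that the $p$th power of the $L^p$ norm of the change in $u'$ is at most $C\delta+C\int_{t-2\delta}^{t+2\delta}|u'|^p\,d\tau$. This tends to zero, so \eqref{exchange} holds for all pairs by strong continuity. For $\cL_\ell$ it is an equality. Hence $I_\Phi(t)=0$.

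Conversely, suppose that the interaction vanishes at interior points. Choose the $\tilde y_k$ as in (i), and put $F_N=F$ on $Y$ and $F_N=\infty$ elsewhere. Then $F_N\ge F$ and $F_N[\tilde y_k]\to F[y_k]$, so $F_N$ $\Gamma$-converges to $F$. It remains to write $F_N$ in the form \eqref{network}. For $x\in Y$ let
\[
\beta_i(x)=\min\{\Phi[u]:u\in Y,\ u=x\text{ on }[a,t_i]\}.
\]
Then $\beta_0$ is constant and $0\le\beta_0\le\beta_1(x)\le\dots\le\beta_r(x)=\Phi[x]$. Suppose that $0<i<r$ and that $x,y\in Y$ agree on $[t_i,t_{i+1}]$. For $j=i$ and $j=i+1$, the map $u\mapsto y\oplus_{t_i}u$ is a bijection from the competitors for $\beta_j(x)$ to those for $\beta_j(y)$. Since $I_\Phi(t_i)=0$,
\[
\Phi[y\oplus_{t_i}u]-\Phi[u]=\Phi[y]-\Phi[x\oplus_{t_i}y],
\]
which does not depend on $u$. Hence the nonnegative number $\beta_{i+1}(x)-\beta_i(x)$ depends only on $i$ and $k_i(x)$, and we take it as $c_{i,k_i(x)}$. Setting $c_{0,k_0(x)}=\beta_1(x)$, we obtain \eqref{network}.

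(iii) If $\T$ has no interior point, then $r=1$ and $Y=\{\tilde y_1,\dots,\tilde y_N\}$. The functionals $F_N$ in the proof of (i) are then of the form \eqref{network}. If $\T$ has an interior point, then $\cL_{f_*}\notin\cC(\ell,\infty)$ by (ii) and Example~\ref{ex:sin}.
\end{proof}

For a single problem \eqref{vp}, the criterion can be read from the integral term of the natural boundary condition.

\begin{corollary}\label{cor:fz}
Let $f\ge\ell$ be smooth, with $f\le C_R(1+|v|^p)$ for $|x|,|z|\le R$ and every $R$, and let $\cL_f$ be lower semicontinuous. Let $b$ be the supremum of the interior of $\T$, with $b=a$ if the interior is empty. Then $\cL_f\in\cC(\ell,\infty)$ if and only if, for every $z\in\R$, the integral
\begin{equation}\label{fz}
\int_a^bf_z(t,x^\sigma(t),x^\Delta(t),z)\,\Delta t
\end{equation}
depends on the Lipschitz curve $x\in X$ only through $x(b)$.
\end{corollary}

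\begin{proof}
The functional $\cL_f$ is strongly continuous, so Theorem~\ref{thm:unbounded}(ii) applies. We may assume $b>a$. Let $t$ be interior and $x(t)=y(t)$. The expression in \eqref{interaction} is $H(y(T))-H(x(T))$, where
\[
H(z)=\int_a^t\bigl\{f(\tau,x^\sigma,x^\Delta,z)-f(\tau,y^\sigma,y^\Delta,z)\bigr\}\Delta\tau .
\]
The two end-points can be prescribed without changing the curves on $[a,t]$. Moreover, Lipschitz pairs are strongly dense among the pairs with $x(t)=y(t)$. So the interaction across $t$ vanishes if and only if $H'\equiv0$ for all such Lipschitz pairs. This is the stated condition with $t$ in place of $b$.

The condition at $b$ implies the condition at $t$, because both curves can be continued in the same way after $t$. Conversely, let $x(b)=y(b)$, and let $t\to b$ through interior points. Tilt $y$ by $(x(t)-y(t))/(t-a)$, which tends to zero, apply the condition at $t$, and pass to the limit.
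\end{proof}

On a real interval, therefore, the end-point can be removed only if it enters through a terminal cost.

\begin{corollary}\label{cor:R}
Let $\T=[a,T]$, and let $f$ be as in Corollary~\ref{cor:fz}. Then $\cL_f\in\cC(\ell,\infty)$ if and only if there is a smooth function $g$ such that
\[
\cL_f[x]=\int_a^Tf(t,x(t),x'(t),0)\,dt+g(x(T))\qquad\text{for all }x\in X .
\]
\end{corollary}

\begin{proof}
A functional of this form has no interaction across interior points. Conversely, suppose that \eqref{fz} equals $W(x(T),z)$. Evaluating on straight lines shows that $W$ is smooth. The identity holds with $g(z)=\int_0^zW(z,\zeta)\,d\zeta$ for Lipschitz curves, and hence for all curves by strong continuity.
\end{proof}

\begin{example}
Let $a=0$, $T=10$, $\ell(v)=v^2$ and
\[
f(t,x,v,z)=v^2+\bigl(v-z\sin(\pi t/10)\bigr)^2 .
\]
The velocity and the end-point are coupled as in the example of \cite{CTZ}. The integral $\int_0^{10}\sin(\pi t/10)\,x'(t)\,dt$ is not determined by $x(10)$. By Corollary~\ref{cor:fz}, $\cL_f\notin\cC(\ell,\infty)$ for $\T=[0,10]$. On the other hand, $\cL_f\in\cC(\ell,\infty)$ on every Cantor set with extreme points $0$ and $10$, however close its Lebesgue measure is to $10$.
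\end{example}

\end{document}
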